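# On the common factors of the stick-breaking variables of σ-stable Poisson-Kingman models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For rational $\sigma\le 1/2$, the stick-breaking variables of a σ-stable Poisson-Kingman model are known to have, given the total mass and the earlier sticks, the form $X/(X+Y)$ with $X$ and $Y$ independent. We ask which distributions of $Y$ can serve at every step, and we answer for every $\sigma\in(0,1)$ and every model. When the total mass is unbounded, the solutions are exactly the multiplicative factors of an inverse Gamma variable of shape $1-\sigma$ if $\sigma\le1/2$, and of a positive σ-stable variable if $\sigma\ge1/2$. For $\sigma\ge1/2$ we further show that the conditional log-odds are infinitely divisible and that, as the remaining mass decreases, they are the marginals of a process with independent increments. For $\sigma<1/2$ both properties fail at large remaining mass. The main tool is a general theorem: a subordinator run at speed $e^y$ when at level $y$ is infinitely divisible at each fixed time, given that it has not exploded.

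**AMS subject classifications:** Primary 60G57, 60E07; secondary 60G18, 62F15.

**Keywords and phrases:** Bayesian nonparametrics, Bernstein function, exponential functional, infinite divisibility, σ-stable Poisson-Kingman model, stick-breaking prior.

## 1. Introduction

Many nonparametric priors are discrete random probability measures whose weights are written as

$$P_i=V_i\prod_{j=1}^{i-1}(1-V_j),\qquad i\ge1.\tag{1}$$

For the Dirichlet process and the two parameter Poisson-Dirichlet process, the $V_i$'s are independent Beta random variables. See Sethuraman [20], Perman et al. [17] and Ishwaran and James [12]. The σ-stable Poisson-Kingman models of Pitman [18], which are the Gibbs-type priors of index $\sigma\in(0,1)$ in Gnedin and Pitman [10], form a much larger class. Their $V_i$'s are in general dependent, and their conditional densities involve the positive σ-stable density.

One way of making these conditional distributions explicit is to recognize them as those of

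$$\frac{X_i}{X_i+Y_i},\tag{2}$$

with $X_i$ and $Y_i$ independent. Favaro et al. [8] did so for the normalized inverse Gaussian process, with $Y_i$ positive $\frac12$-stable. Favaro, Lomeli, Nipoti and Teh [9] conditioned also on the total mass and obtained (2) for all models with rational $\sigma\le1/2$. For $\sigma<1/2$ their $Y_i$ is inverse Gamma of shape $1-\sigma$. They left $\sigma>1/2$ open, and suggested that their choice of distributions would not work there.

Other constructions cover either $\sigma=1/2$ or special distributions of the total mass. See Aldous and Pitman [1] and Cerquetti [6] for the former, and James [13, 14] for the latter. Normalized completely random measures are treated in Favaro et al. [7].

In this paper we regard the distribution of $Y_i$ in (2) as the unknown. We ask for all the distributions that can be used at every step, conditionally on the total mass and the earlier sticks, with $X_i$ left free. Since the odds of (2) are $X_i/Y_i$, this is a question about the common multiplicative factors of a family of random variables. We prove the following.

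- There is always a greatest solution, in the sense that the solutions are exactly its factors. For $\sigma\le1/2$ it is inverse Gamma of shape $1-\sigma$. For $\sigma\ge1/2$ and unbounded total mass it is positive σ-stable (Theorem 4). The two answers meet at $\sigma=1/2$, in the variable used in [8].
- For every real $\sigma\in[1/2,1)$, every model has a representation (2) with $Y_i$ positive σ-stable. The distributions of all the $\log X_i$ are read off a single process with independent increments (Theorem 3). For $\sigma>1/2$ no inverse Gamma $Y_i$ is possible (Corollary 1). This settles the case left open in [9].
- The conditional log-odds are infinitely divisible for every value of the remaining mass if and only if $\sigma\ge1/2$ (Theorem 5).

The last statement runs opposite to known thresholds for the stable law itself, which is multiplicatively strongly unimodal (Simon [21]) and hyperbolically completely monotone (Bosch and Simon [4]) exactly when $\sigma\le1/2$.

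For $\sigma\le1/2$, the existence of (2) follows quickly from a Gamma factorization in [4]. The substance of the paper lies in the range $\sigma>1/2$. There we relate the odds to the residual lifetime of a self-similar Markov process, using an identity of Haas and Rivero [11] and a perpetuity whose law appears in Letemplier and Simon [16]. We then prove that the logarithm of any nonincreasing positive self-similar Markov process that reaches zero continuously is infinitely divisible at fixed times, given survival (Theorem 2). For the quasi-stationary distributions of such processes this property follows from Bertoin and Yor [3] and Berg [2]. We are not aware of an earlier result at finite times.

Section 2 recalls the models and introduces their odds. Section 3 contains the general theorem and the representation for $\sigma\ge1/2$. Section 4 determines all the possible $Y_i$'s and shows that the threshold $1/2$ is sharp. Section 5 has concluding remarks, and the Appendix collects the classical facts that we use.

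## 2. σ-stable Poisson-Kingman models

For $\sigma\in(0,1)$, let $S_\sigma$ be a positive random variable with $\mathbb E[e^{-\lambda S_\sigma}]=e^{-\lambda^\sigma}$. We denote its density by $f_\sigma$ and set $m(s)=\mathbb E[S_\sigma^{-s}]$. We write $G_a$ for a Gamma variable of shape $a$ and unit scale. Variables on the same side of an identity in distribution are independent unless stated otherwise.

Consider the jumps of a σ-stable subordinator on $[0,1]$. Condition their sum to be $t$, divide them by $t$, and mix over $t$ according to a probability density $hf_\sigma$. Attach the resulting weights to independent draws from a nonatomic base distribution. This gives the σ-stable Poisson-Kingman model $\tilde P_{\sigma,h}$. The mixing variable is called the total mass, and we denote it by $T_0$.

**Example 1.** The choice $h(t)\propto t^{-\theta}$, with $\theta>-\sigma$, gives the two parameter Poisson-Dirichlet process. The choice $h(t)\propto e^{-bt}$, with $b>0$, gives the normalized generalized Gamma process. In both cases $T_0$ is unbounded.

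Arrange the weights in size-biased order and define the $V_i$'s by (1). Let $T_i=T_0\prod_{j\le i}(1-V_j)$ be the mass that remains after $i$ steps.

**Theorem 1** (Perman et al. [17], Pitman [18]). *Given $(T_0,V_1,\dots,V_{i-1})$ with $T_{i-1}=t$, the variable $V_i$ is distributed as a variable $V(t)$ with density*

$$\frac{\sigma(tx)^{-\sigma}f_\sigma(t(1-x))}{\Gamma(1-\sigma)f_\sigma(t)},\qquad 0<x<1.\tag{3}$$

It is convenient to work with $u=1/t$ and with the rescaled odds

$$D_u=u\,\frac{V(1/u)}{1-V(1/u)},\qquad u>0.$$

Thus $D_u$ is distributed as $1/T_i-1/T_{i-1}$ given $1/T_{i-1}=u$. The substitution $x=y/(u+y)$ in (3) shows that $D_u$ has density

$$c(u)\,y^{-\sigma}\phi(u+y),\qquad y>0,\tag{4}$$

where

$$\phi(x)=x^{\sigma-2}f_\sigma(1/x),\qquad c(u)=\frac{\sigma u^{1+\sigma}}{\Gamma(1-\sigma)f_\sigma(1/u)}.$$

We set $c(0)=1$ and $D_0=1/S_\sigma$, so that (4) also holds for $u=0$.

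**Lemma 1.** *The distribution of $D_u$ is weakly continuous in $u\in[0,\infty)$. If $\lambda(u)=\sigma(\sigma u)^{\sigma/(1-\sigma)}$, then $\lambda(u)D_u/u$ converges in distribution to $G_{1-\sigma}$ as $u\to\infty$.*

*Proof.* By (A.2), the function $c$ is continuous on $[0,\infty)$. The first claim follows from (4) and Scheffé's lemma.

Put $t=1/u$ and $\lambda=\lambda(u)$, so that $\lambda^{1-\sigma}=\sigma t^{-\sigma}$. By (3), the density of $\lambda V(t)$ at $y\in(0,\lambda)$ is

$$\frac{y^{-\sigma}}{\Gamma(1-\sigma)}\,\frac{f_\sigma(t(1-y/\lambda))}{f_\sigma(t)}.$$

By (A.3), as $u\to\infty$ the last ratio is asymptotic to

$$\exp\Big\{-\frac{1-\sigma}{\sigma}\,\lambda\big[(1-y/\lambda)^{-\sigma/(1-\sigma)}-1\big]\Big\},$$

which tends to $e^{-y}$. Hence $\lambda V(t)$ converges in distribution to $G_{1-\sigma}$. In particular $V(t)\to0$ in probability, and the second claim follows. □

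For positive random variables $U$ and $W$, we say that $U$ is a *factor* of $W$, and write $U\preceq W$, if $W\overset d=UC$ for some positive $C$ independent of $U$. This relation is transitive. It is unaffected by rescaling either variable or by inverting both. If $\mathbb E[W^s]<\infty$, we write $W^{(s)}$ for a variable with distribution $x^s\,\mathbb P[W\in dx]/\mathbb E[W^s]$.

**Lemma 2.** *(i) If $U_n\preceq W_n$, and $U_n$ and $W_n$ converge in distribution to positive finite variables $U$ and $W$, then $U\preceq W$.*

*(ii) Let $\mathbb E[W^s]<\infty$. If $U\preceq W$, then $\mathbb E[U^s]<\infty$ and $U^{(s)}\preceq W^{(s)}$. If $\log W$ is infinitely divisible, then so is $\log W^{(s)}$.*

*Proof.* (i) Realize $W_n$ as $U_nC_n$. The sequence $\log C_n=\log W_n-\log U_n$ is tight, and we pass to the limit along a subsequence.

(ii) If $W=UC$, then $\mathbb E[W^s]=\mathbb E[U^s]\,\mathbb E[C^s]$, so both moments are finite. Weighting the joint distribution by $U^sC^s$ preserves independence, whence $W^{(s)}\overset d=U^{(s)}C^{(s)}$. The same argument applied to $n$ identically distributed factors gives the last claim. □

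## 3. A representation of σ-stable Poisson-Kingman models for σ ≥ 1/2

We start with an arbitrary subordinator $(\eta_r)_{r\ge0}$, without killing and not identically zero, with Laplace exponent $\Phi$. Its exponential functional $I=\int_0^\infty e^{-\eta_r}dr$ satisfies

$$\mathbb E[I^n]=\frac{n!}{\Phi(1)\cdots\Phi(n)},\qquad n\ge1.\tag{5}$$

See Carmona et al. [5] and Bertoin and Yor [3]. These moments are at most $n!/\Phi(1)^n$, so they determine the distribution of $I$.

On the event $\{I>u\}$, define

$$\tau(u)=\inf\Big\{s:\int_0^se^{-\eta_r}dr>u\Big\},\qquad H_u=\eta_{\tau(u)}.$$

The process $H$ is $\eta$ run at speed $e^y$ when at level $y$, and it explodes at time $I$. The process $e^{-H}$ is the self-similar Markov process of Lamperti [15]. Let

$$p_u(dy)=\mathbb P[H_u\in dy,\ I>u],\qquad \hat p_u(q)=\int e^{-qy}p_u(dy).$$

By the strong Markov property at $\tau(u)$, on $\{I>u\}$ we have $I-u=e^{-H_u}I'$, where $I'$ is an independent copy of $I$. This is Lemma 2.2 in Haas and Rivero [11]. Hence, for every measurable $g\ge0$,

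$$\mathbb E[g(I-u);\,I>u]=\int\mathbb E[g(e^{-y}I)]\,p_u(dy).\tag{6}$$

In particular,

$$\hat p_u(q)=\frac{\mathbb E[(I-u)_+^q]}{\mathbb E[I^q]},\qquad q>0.\tag{7}$$

In general $H$ does not have independent increments. The next theorem shows that its marginals, given survival, are nevertheless those of a process that does. Bernstein functions are recalled in the Appendix.

**Theorem 2.** *Let $\eta$ be a subordinator without killing and not identically zero. Let $0\le u\le v$ with $\mathbb P[I>v]>0$. Then*

$$\Psi_{u,v}=\log\hat p_u-\log\hat p_v$$

*is a Bernstein function. In particular, $H_v$ is infinitely divisible conditionally on $I>v$.*

*Proof.* In Steps 1 to 3, we take $\eta$ to be a compound Poisson process with Lévy measure $\Pi$ of total mass $\Lambda$.

*Step 1: the forward equation.* Fix $a>0$. Let $\mathcal M$ be the space of finite signed measures on $[0,a]$ with the total variation norm. Let $*$ denote convolution followed by restriction to $[0,a]$. Then $\mathcal M$ is a commutative Banach algebra with unit $\delta_0$, and we write $\exp$ for its exponential.

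The map $(\mathcal E\mu)(dy)=e^y\mu(dy)$ is a continuous homomorphism of $\mathcal M$ which fixes $\delta_0$. It therefore commutes with $\exp$.

The process $H$ waits at $y$ for an exponential time of rate $\Lambda e^y$, and then makes a jump with distribution $\Pi/\Lambda$. These rates are bounded on $[0,a]$. Moreover, $H$ leaves $[0,a]$ before exploding and never returns. Hence the restriction of $p_u$ to $[0,a]$ is the unique solution in $\mathcal M$ of the linear equation

$$p_u'=(\Pi-\Lambda\delta_0)*\mathcal Ep_u,\qquad p_0=\delta_0,\tag{8}$$

where $\Pi$ is also restricted to $[0,a]$.

*Step 2: a nonlinear equation that preserves positivity.* Let $w(y)=e^y-1$, and consider in $\mathcal M$ the equation

$$\nu_u'=\nu_u*(w\nu_u)-\Lambda w\nu_u,\qquad \nu_0=\Pi.\tag{9}$$

The right-hand side is Lipschitz on bounded sets, so there is a unique maximal solution.

Suppose that $\nu_{u_0}\ge0$. For $u$ slightly larger than $u_0$, the solution is the limit of the Picard iterates, started from $\nu_{u_0}$, of the equivalent equation

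$$\nu_u=e^{-\Lambda(u-u_0)w}\,\nu_{u_0}+\int_{u_0}^ue^{-\Lambda(u-r)w}\,\big(\nu_r*(w\nu_r)\big)\,dr.$$

Since $w\ge0$, all these iterates are nonnegative. The cone of nonnegative measures is closed, so $\nu_u\ge0$ on the whole interval of existence.

Put $n(u)=\nu_u([0,a])$ and $b(u)=\int w\,d\nu_u$. Taking total masses in (9) gives $n'\le(n-\Lambda)b$. Hence $(n(u)-\Lambda)e^{-\int_0^ub}$ is nonincreasing. As $n(0)\le\Lambda$, we obtain $n(u)\le\Lambda$. The solution is thus bounded in norm, and it exists for all $u\ge0$.

*Step 3: solving (8) by means of (9).* Put $\ell_u=\nu_u-\Lambda\delta_0$ and $N_u=\int_0^u\ell_r\,dr$. Since $w(0)=0$, we have $w\nu_u=\mathcal E\ell_u-\ell_u$. Equation (9) then reads

$$\ell_u'=\ell_u*(\mathcal E\ell_u-\ell_u).$$

It follows that $\ell_u*\exp(N_u-\mathcal EN_u)$ has zero derivative, so it equals $\ell_0$. Consequently

$$(\exp N_u)'=\ell_u*\exp N_u=\ell_0*\exp(\mathcal EN_u)=\ell_0*\mathcal E(\exp N_u).$$

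Thus $\exp N_u$ solves (8), and on $[0,a]$ we have

$$p_u=e^{-\Lambda u}\exp\Big(\int_0^u\nu_r\,dr\Big).\tag{10}$$

By uniqueness, the solutions of (9) for different values of $a$ are restrictions of one another. They define nonnegative measures $\nu_r$ on $[0,\infty)$, of mass at most $\Lambda$, for which (10) holds on $[0,\infty)$. Taking Laplace transforms and writing $\bar\nu=\int_u^v\nu_r\,dr$, we get

$$\Psi_{u,v}(q)=\big[\Lambda(v-u)-\bar\nu([0,\infty))\big]+\int(1-e^{-qy})\,\bar\nu(dy).$$

The bracket is nonnegative, so this is a Bernstein function.

*Step 4: general subordinators.* The function

$$\Phi_n(q)=n\big(1-e^{-\Phi(q)/n}\big)=\int(1-e^{-qy})\,n\,\mathbb P[\eta_{1/n}\in dy]$$

is the Laplace exponent of a compound Poisson process, and $\Phi_n\to\Phi$ pointwise. Let $I_n$ be the corresponding exponential functional.

By (5), every integer moment of $I_n$ converges to that of $I$. Hence $I_n\to I$ in distribution, and each positive power of $I_n$ is uniformly integrable. By (7), the functions $\hat p_u$ and $\hat p_v$ associated with $\Phi_n$ converge pointwise on $(0,\infty)$ to those associated with $\Phi$. The limits are positive because $\mathbb P[I>v]>0$. So $\Psi_{u,v}$ is a finite pointwise limit of Bernstein functions, and is therefore a Bernstein function.

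The last assertion of the theorem is the case $u=0$. □

We now choose the subordinator. For $\sigma\in(1/2,1)$, the number $\beta=2-1/\sigma$ lies in $(0,1)$. Let $\eta$ have no drift, and let its Lévy measure be given by

$$\Pi((y,\infty))=\frac{\sigma^2}{\Gamma(1-\beta)}\,(e^{\sigma y}-1)^{-\beta},\qquad y>0.\tag{11}$$

In state $x$, the process $e^{\sigma H}$ then makes jumps larger than $z$ at rate $\sigma^2x^2z^{-\beta}/\Gamma(1-\beta)$. It is thus a β-stable subordinator started at $1$ and run at speed $\sigma^2x^2$. Define

$$\mu_u(dy)=c(u)\,e^{\sigma y}p_u(dy),\qquad u\ge0.\tag{12}$$

For $\sigma=1/2$, define $\mu_u=\delta_0$.

**Theorem 3.** *Let $\sigma\in[1/2,1)$. Each $\mu_u$ is a probability measure. There is a process $(A_u)_{u\ge0}$, with $A_0=0$ and with independent, nonnegative and infinitely divisible increments, such that $A_u$ has distribution $\mu_u$ and*

$$D_u\overset d=\frac{e^{-A_u}}{S_\sigma},\qquad u\ge0.\tag{13}$$

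*Consequently, for every $h$ and $i\ge1$, given $(T_0,V_1,\dots,V_{i-1})$ with $T_{i-1}=t$,*

$$V_i\overset d=\frac{X_i}{X_i+Y_i},\qquad X_i\overset d=t\,e^{-A_{1/t}},\qquad Y_i\overset d=S_\sigma,\tag{14}$$

*with $X_i$ and $Y_i$ independent.*

*Proof.* If $\sigma=1/2$, then $\phi(x)=e^{-x/4}/(2\sqrt\pi)$. The density (4) does not depend on $u$, and we take $A\equiv0$.

Let $\sigma>1/2$. We first identify the distribution of $I$. In terms of the β-stable subordinator, this is a special case of the law of $\int_0^\infty(1+\Sigma_r)^{-q}dr$, for $\Sigma$ a stable subordinator, found by Letemplier and Simon [16]. We give a direct verification.

By (11), the substitution $x=e^{-\sigma y}$, and (A.1),

$$\begin{aligned}\Phi(q)=q\int_0^\infty e^{-qy}\,\Pi((y,\infty))\,dy&=\frac{\sigma q}{\Gamma(1-\beta)}\int_0^1x^{q/\sigma+\beta-1}(1-x)^{-\beta}dx\\&=\sigma q\,\frac{\Gamma(q/\sigma+\beta)}{\Gamma(q/\sigma+1)}=q\,\frac{m(q+\sigma-1)}{m(q+\sigma)}.\end{aligned}$$

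Then (5) gives $\mathbb E[I^n]=m(n+\sigma)/m(\sigma)$. On the other hand, $x^{-\sigma}\phi(x)$ is the density of $1/S_\sigma$, so that $\int_0^\infty x^n\phi(x)dx=m(n+\sigma)$. Hence $I$ has density $\phi/m(\sigma)$. In particular $\mathbb P[I>v]>0$ for every $v$.

For measurable $g\ge0$, equations (4) and (6) now give

$$\begin{aligned}\mathbb E[g(D_u)]&=c(u)\,m(\sigma)\,\mathbb E\big[(I-u)^{-\sigma}g(I-u);\,I>u\big]\\&=c(u)\int e^{\sigma y}\,m(\sigma)\,\mathbb E\big[I^{-\sigma}g(e^{-y}I)\big]\,p_u(dy)\\&=\int\mathbb E\big[g(e^{-y}/S_\sigma)\big]\,\mu_u(dy).\end{aligned}$$

Taking $g=1$ shows that $\mu_u$ is a probability measure. For general $g$, this is (13) for any variable $A_u$ with distribution $\mu_u$.

It remains to construct the process. By Theorem 2, for $u\le v$ there is a measure $p_{u,v}$ on $[0,\infty)$ with Laplace transform $e^{-\Psi_{u,v}}$, and it has nonnegative convolution roots of every order. Comparing Laplace transforms gives

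$$p_{0,u}=p_u,\qquad p_{u,v}*p_{v,z}=p_{u,z}\quad(u\le v\le z).$$

Put $\mu_{u,v}(dy)=c(v)c(u)^{-1}e^{\sigma y}p_{u,v}(dy)$. Multiplication by $e^{\sigma y}$ respects convolution. Therefore $\mu_{0,u}=\mu_u$ and $\mu_{u,v}*\mu_{v,z}=\mu_{u,z}$, and $\mu_{u,v}$ has nonnegative convolution roots of every order.

The relation $\mu_u*\mu_{u,v}=\mu_v$ shows that $\mu_{u,v}$ has mass one. It is thus an infinitely divisible distribution on $[0,\infty)$. Kolmogorov's extension theorem yields a process with independent increments $A_v-A_u$ distributed as $\mu_{u,v}$.

Finally, $V(t)=tD_{1/t}/(1+tD_{1/t})$, so (14) follows from (13) and Theorem 1. □

Writing $A_v=A_u+(A_v-A_u)$ in (13), we see that the odds form a chain:

$$1/S_\sigma=D_0\preceq D_u\preceq D_v\qquad\text{for }0\le u\le v\text{ and }\sigma\ge1/2.\tag{15}$$

For $\sigma=1/2$, identity (13) says that $(1/T_i)_{i\ge0}$ is a random walk with steps distributed as $1/S_{1/2}\overset d=4G_{1/2}$. This is the construction of Aldous and Pitman [1]. For $\sigma>1/2$ each step is still a reciprocal stable variable, but it is shrunk by an independent factor $e^{-A_u}\le1$ whose distribution depends on the current position $u$.

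## 4. Admissible denominators and the threshold σ = 1/2

We first record the counterpart of (13) for $\sigma\le1/2$. By (A.4), there is a positive variable $R$ with $1/S_\sigma\overset d=G_{1-\sigma}/R$. The next statement has the form found in Theorem 2 of [9] for rational $\sigma<1/2$, where the mixing variable is expressed through finitely many Beta and Gamma variables.

**Proposition 1.** *Let $\sigma\le1/2$ and $u\ge0$. Then $D_u\overset d=G_{1-\sigma}/R_u$, where $\mathbb P[R_u\in dr]=c(u)e^{-ur}\,\mathbb P[R\in dr]$.*

*Proof.* Equating the densities of $1/S_\sigma$ and $G_{1-\sigma}/R$ gives $\phi(x)=\mathbb E[R^{1-\sigma}e^{-xR}]/\Gamma(1-\sigma)$. Hence (4) equals

$$\int\frac{r^{1-\sigma}y^{-\sigma}e^{-ry}}{\Gamma(1-\sigma)}\;c(u)e^{-ur}\,\mathbb P[R\in dr].$$

The fraction is the density of $G_{1-\sigma}/r$. Integrating over $y$ shows that the mixing measure has mass one. □

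We now state our question precisely. A positive random variable $Y$ is an *admissible denominator* for $\tilde P_{\sigma,h}$ if the following holds almost surely for every $i\ge1$: the conditional distribution of $V_i$ given $(T_0,V_1,\dots,V_{i-1})$ is that of $X/(X+Y)$, for some positive $X$ independent of $Y$.

The distribution of $X$ may depend on $i$ and on the conditioning variables. Allowing the scale of $Y$ to depend on them, as in [9], changes nothing, because the scale can be moved to $X$.

Let $u_h$ be the reciprocal of the essential supremum of $T_0$, with $u_h=0$ if $T_0$ is unbounded.

**Theorem 4.** *A positive random variable $Y$ is an admissible denominator for $\tilde P_{\sigma,h}$ if and only if*

$$Y\preceq1/G_{1-\sigma}\quad\text{when }\sigma\le1/2,\qquad\qquad Y\preceq1/D_{u_h}\quad\text{when }\sigma\ge1/2.$$

*In particular, if $\sigma\ge1/2$ and $T_0$ is unbounded, then the admissible denominators are exactly the factors of $S_\sigma$.*

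*Proof.* Let $\mathcal U=\{u\ge0:1/Y\preceq D_u\}$. This set is closed, by Lemma 1 and Lemma 2(i). By Theorem 1, $Y$ is admissible if and only if $1/T_i\in\mathcal U$ almost surely for every $i\ge0$.

All the variables $1/T_i$ lie in $[u_h,\infty)$. Moreover, $1/T_0$ has essential infimum $u_h$, and the density (4) is positive on $(0,\infty)$. So $1/T_1$ falls in any open subinterval of $(u_h,\infty)$ with positive probability. Since $\mathcal U$ is closed, $Y$ is admissible if and only if $[u_h,\infty)\subset\mathcal U$.

If $\sigma\ge1/2$, then by (15) this inclusion is equivalent to $u_h\in\mathcal U$.

Let $\sigma\le1/2$. If the inclusion holds, then $1/Y\preceq\lambda(u)D_u/u$ for all large $u$. Lemma 1 and Lemma 2(i) give $1/Y\preceq G_{1-\sigma}$. Conversely, if $1/Y\preceq G_{1-\sigma}$, then $\mathcal U=[0,\infty)$ by Proposition 1. □

For inverse Gamma and stable denominators, the criterion becomes an inequality between parameters.

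**Corollary 1.** *(i) The variable $1/G_a$ is admissible for $\tilde P_{\sigma,h}$ if and only if $\sigma\le1/2$ and $a\ge1-\sigma$.*

*(ii) Let $T_0$ be unbounded and $\alpha\in(0,1)$. Then $S_\alpha$ is admissible if and only if $\alpha\ge\max\{\sigma,1-\sigma\}$.*

*Proof.* If $\sigma>1/2$, then $\sigma/(1-\sigma)>1$. By (4) and (A.3), we then have $\mathbb E[e^{zD_u}]<\infty$ for all $z>0$ and $u\ge0$. But for any positive $C$ independent of $G_a$, we have $\mathbb E[e^{zCG_a}]=\infty$ as soon as $\mathbb P[zC\ge1]>0$. So $G_a$ is not a factor of any $D_u$.

In the remaining cases, Theorem 4 reduces the claims to the equivalences

$$\begin{aligned}G_a\preceq G_{1-\sigma}&\iff a\ge1-\sigma,\\ 1/S_\alpha\preceq1/S_\sigma&\iff\alpha\ge\sigma,\\ 1/S_\alpha\preceq G_{1-\sigma}&\iff\alpha\ge1-\sigma\qquad(\sigma\le1/2).\end{aligned}$$

We have $\mathbb E[G_a^{-s}]<\infty$ exactly for $s<a$, and $\mathbb E[S_\alpha^s]<\infty$ exactly for $s<\alpha$. The forward implications therefore follow from Lemma 2(ii). The reverse implications follow from (A.4). For the third one, $\alpha\ge1-\sigma\ge1/2$ gives $1/S_\alpha\preceq G_\alpha\preceq G_{1-\sigma}$. □

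We conclude by showing that the structure found in Section 3 is specific to $\sigma\ge1/2$.

**Theorem 5.** *For $\sigma\in(0,1)$, the following are equivalent:*

1. *$\sigma\ge1/2$;*
2. *for some $t>0$, $V(t)\overset d=X/(X+S_\sigma)$ with $X$ positive and independent of $S_\sigma$;*
3. *for every $t>0$, the log-odds $\log[V(t)/(1-V(t))]$ are infinitely divisible;*
4. *for every $u,v>0$, one of $D_u$ and $D_v$ is a factor of the other.*

*If $\sigma<1/2$, the log-odds fail to be infinitely divisible for all sufficiently large $t$.*

*Proof.* Let $\sigma\ge1/2$. Statement 2 follows from (14), and statement 4 from (15). The log-odds are distributed as $\log t-A_{1/t}-\log S_\sigma$. Both random terms are infinitely divisible, by Theorem 3 and the Appendix, which proves statement 3.

Let $\sigma<1/2$, and put $\delta=1-2\sigma>0$. By (4), $\mathbb E[D_u^{-\sigma}]<\infty$ for every $u>0$, whereas $\mathbb E[S_\sigma^\sigma]=\infty$. Statement 2 thus fails, by Lemma 2(ii).

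For the other two statements, we show that a tilted and rescaled version of $\log D_u$ becomes uniform as $u\to0$. Let

$$\chi(x)=x^\delta\phi(x)=x^{-1-\sigma}f_\sigma(1/x).$$

By (A.2) and (A.3), $\chi$ has a positive finite limit at $0$, and $\chi(x)\le K\min\{1,1/x\}$ for some constant $K$.

The density of $D_u^{(-\sigma)}$ is proportional to $y^{-1}(y/(u+y))^\delta\chi(u+y)$. So, for $0<u\le1/2$, the variable

$$L_u=\frac{\log D_u^{(-\sigma)}}{\log u}$$

has density proportional to

$$(1+u^{1-z})^{-\delta}\,\chi(u+u^z),\qquad z\in\mathbb R.$$

This function is at most $K2^{z}$ for $z<0$, at most $K$ on $[0,1]$, and at most $K2^{-\delta(z-1)}$ for $z>1$. As $u\to0$, it tends to $\chi(0+)$ on $(0,1)$ and to $0$ outside $[0,1]$. By dominated convergence, $L_u$ converges in distribution to the uniform distribution on $(0,1)$.

Suppose that $\log D_u$ were infinitely divisible along a sequence $u\to0$. By Lemma 2(ii), so would be $L_u$, and hence so would be its uniform limit. This is impossible, since the characteristic function of the limit has zeros. This disproves statement 3 and proves the last assertion of the theorem.

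Finally, suppose that statement 4 holds. Along some sequence $u\to0$, either $D_u\preceq D_{u^{3/2}}$ throughout, or the reverse relation holds throughout. By Lemma 2(ii), one of $L_u$ and $\frac32L_{u^{3/2}}$ is then, in distribution, the sum of the other and an independent variable.

Let $\varphi_b$ be the characteristic function of the uniform distribution on $(0,b)$. In the limit, either $|\varphi_{3/2}|\le|\varphi_1|$ everywhere or $|\varphi_1|\le|\varphi_{3/2}|$ everywhere. The first inequality fails at $2\pi$ and the second fails at $4\pi/3$, a contradiction. □

## 5. Discussion

Lemma 1 explains the two regimes. Up to scale, the odds of a stick are close to $1/S_\sigma$ when the remaining mass is large, and close to $G_{1-\sigma}$ when it is small. A factor common to all the odds must divide both limits. Our results show that one of the two limits always divides the whole family, and that the limits exchange roles at $\sigma=1/2$. Only for $\sigma\ge1/2$ does the family pass from one limit to the other by accumulating independent factors.

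The representation (14) survives integration of the total mass, since this only mixes the distribution of $X_i$. Thus, for $\sigma\ge1/2$ and every $h$, the distribution of $V_i$ given $(V_1,\dots,V_{i-1})$ has the form (2) with $Y_i$ positive σ-stable, as it does for the normalized inverse Gaussian process in [8].

The necessity in Theorem 4, on the other hand, depends on conditioning on $T_0$. For instance, the unconditional Beta sticks of the two parameter Poisson-Dirichlet process admit the denominator $1/G_{1-\sigma}$ for every $\sigma$.

Two questions remain. First, for $\sigma>1/2$ the variable $X_i$ is described through a time-changed stable subordinator, and we have not given an exact sampler for it. Second, for $\sigma<1/2$ we do not know whether the log-odds can be infinitely divisible at small values of the remaining mass.

## Appendix

The following facts on positive stable distributions can be found in Zolotarev [22]. The density $f_\sigma$ is continuous and positive on $(0,\infty)$. The moment $m(s)$ is infinite for $s\le-\sigma$, and

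$$m(s)=\frac{\Gamma(1+s/\sigma)}{\Gamma(1+s)},\qquad s>-\sigma.\tag{A.1}$$

Moreover, for a constant $K_\sigma>0$,

$$f_\sigma(t)\sim\frac{\sigma}{\Gamma(1-\sigma)}\,t^{-1-\sigma},\qquad t\to\infty,\tag{A.2}$$

$$f_\sigma(t)\sim K_\sigma\,t^{-\frac{2-\sigma}{2-2\sigma}}\exp\big\{-(1-\sigma)(\sigma/t)^{\frac{\sigma}{1-\sigma}}\big\},\qquad t\to0.\tag{A.3}$$

Let $W$ be $G_a$ or $1/S_\sigma$. Malmstén's formula for $\log\Gamma$ gives, for $s\ge0$,

$$\log\mathbb E[W^s]=s\,\mathbb E[\log W]+\int_0^\infty(e^{-sy}-1+sy)\,k(y)\,\frac{dy}{y},$$

where $k$ is, respectively,

$$k_a(y)=\frac{e^{-ay}}{1-e^{-y}}\qquad\text{or}\qquad\kappa_\sigma(y)=\frac1{e^{\sigma y}-1}-\frac1{e^y-1}.$$

See equation (2) and the proof of Lemma 2 in Bosch and Simon [4]. Hence $\log G_a$ and $\log S_\sigma$ are infinitely divisible. Also, one such variable $W$ is a factor of another whenever its function $k$ is pointwise smaller, because the difference defines a Lévy measure.

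The function $k_a$ decreases in $a$, and $\kappa_\sigma$ decreases in $\sigma$. Furthermore,

$$\kappa_\sigma(y)-k_{1-\sigma}(y)=\frac{e^{-\sigma y}-e^{-(1-\sigma)y}}{(1-e^{-\sigma y})(1-e^{-y})},\qquad k_\sigma(y)-\kappa_\sigma(y)=\frac{e^{-y}-e^{-2\sigma y}}{(1-e^{-\sigma y})(1-e^{-y})}.$$

This gives the following relations, which can also be read from the infinite Beta products in [4] and [16]:

$$\begin{aligned}&G_b\preceq G_a\quad(a\le b),&&1/S_\alpha\preceq1/S_\sigma\quad(\sigma\le\alpha),\\&G_{1-\sigma}\preceq1/S_\sigma\quad(\sigma\le1/2),\qquad&&1/S_\sigma\preceq G_\sigma\quad(\sigma\ge1/2).\end{aligned}\tag{A.4}$$

A Bernstein function is a function on $(0,\infty)$ of the form

$$\Psi(q)=k+dq+\int_{(0,\infty)}(1-e^{-qy})\,\nu(dy),$$

with $k,d\ge0$ and $\nu$ a nonnegative measure such that $\int\min\{1,y\}\,\nu(dy)<\infty$. Equivalently, $e^{-\Psi}$ is the Laplace transform of an infinitely divisible distribution on $[0,\infty)$ multiplied by a constant in $(0,1]$. A finite pointwise limit of Bernstein functions is a Bernstein function. See Chapters 3 and 5 of Schilling et al. [19].
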